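# Failure and Repair of Off-Policy Monte Carlo Control with Weighted Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the off-policy Monte Carlo control algorithm in the textbook of Sutton and Barto, which estimates action values by weighted importance sampling and keeps its target policy greedy. The book states, without proof, that the target policy converges to an optimal one under any ε-soft behavior. We show that this is false for ε-greedy behavior with any ε, and even for the fixed, uniformly random behavior policy. We then change two lines of the algorithm and prove almost sure convergence in every finite episodic Markov decision process. This holds for arbitrary history-dependent behavior whose action probabilities are bounded below, although the importance weights may have infinite variance. Neither change suffices alone.

## 1 Introduction

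Consider an agent that collects complete episodes with an exploratory *behavior policy* and wants to learn an optimal policy from their returns alone. The standard method is *off-policy Monte Carlo control* (Sutton and Barto, 2018, Section 5.7). It estimates each action value by a self-normalized, importance-weighted average of returns, and keeps a *target policy* that is greedy for these estimates.

For a fixed target policy, such averages are consistent by the law of large numbers. In control, however, the estimates determine the target policy, which in turn determines the future weights. Convergence under this kind of feedback is a long-standing question (Sutton, 1999; Tsitsiklis, 2002), and work on it has concerned on-policy rollouts. For the off-policy algorithm, the textbook asserts convergence whenever the behavior is ε-soft, even if it changes between or within episodes. We know of neither a proof nor a counterexample, even for a fixed behavior policy.

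Two features set the off-policy problem apart. First, the weights can have infinite variance once the environment has a cycle. Second, the algorithm tests whether an action is greedy *after* using the current return to update it. A return can therefore determine its own importance weight.

**Contributions.** Our main result, stated in Section 3 and proved in Section 4, is that the second feature can prevent convergence, even when the episodes are independent and identically distributed. We also give a repair that needs no model, exploring starts, truncation or step-size tuning. In Section 5 we prove that it converges for the full range of behaviors allowed in the textbook's claim.

## 2 Notation and preliminaries

**Episodic MDPs.** A Markov decision process (MDP) has finitely many states and actions, a terminal state, bounded rewards with means $r(s,a)$, and a discount factor $\gamma\in[0,1]$. Every state is reachable from the initial distribution, and every stationary policy terminates almost surely from every state. It is standard that there are then $c_0<\infty$ and $\lambda<1$ such that the episode length satisfies $\mathbb P(T\ge j)\le c_0\lambda^j$ under every policy, stationary or not (Bertsekas and Tsitsiklis, 1996, Section 2.2).

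We write $V^\pi,Q^\pi$ for the values of a policy $\pi$, and $V^*,Q^*$ for those of an optimal deterministic policy $\pi^*$. For deterministic $\pi$, let
$$(P_\pi Q)(s,a)=\gamma\sum_{s'}p(s'\mid s,a)\,Q(s',\pi(s')),$$
where the sum is over nonterminal states. Then $Q^\pi=r+P_\pi Q^\pi$ and $(I-P_\pi)^{-1}=\sum_{j\ge 0}P_\pi^j$.

**The textbook algorithm.** Ties are broken by a fixed order on the actions. We call step 2 below the *pass*.

> **Algorithm 1** (Sutton and Barto, 2018). Start with any table $Q$, with $C\equiv0$, and with $\pi$ greedy for $Q$. For each episode:
>
> 1. Generate $S_0,A_0,R_1,\dots,S_{T-1},A_{T-1},R_T$ with a behavior policy $b$. Set $G\gets0$ and $W\gets1$.
> 2. For $t=T-1,\dots,0$:
>    - (a) $G\gets\gamma G+R_{t+1}$.
>    - (b) Add $W$ to $C(S_t,A_t)$. Then add $\frac{W}{C(S_t,A_t)}\,(G-Q(S_t,A_t))$ to $Q(S_t,A_t)$.
>    - (c) $\pi(S_t)\gets\arg\max_aQ(S_t,a)$.
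>    - (d) If $A_t\ne\pi(S_t)$, exit the pass.
>    - (e) $W\gets W/b(A_t\mid S_t)$.

Let $Q_n,C_n,\pi_n$ be the values after $n$ episodes, and let $\mathbb E_n$ denote expectation given everything before episode $n+1$. Each entry of $N_n=C_nQ_n$ is the sum of $WG$ over the updates of that entry. We write $\Delta$ for an increment during episode $n+1$. Entrywise, once $C_n>0$,
$$\Delta Q=\frac{\Delta N-Q_n\Delta C}{C_n+\Delta C}.\tag{1}$$

The *ε-greedy* behavior takes a uniformly random action with probability $\varepsilon$ and otherwise follows $\pi_n$.

**A martingale bound.** The following standard fact is proved in Appendix A.

**Lemma 1.** *Let $X_k$ be martingale differences with $\mathbb E|X_k|^\alpha\le c$ for some $\alpha\in(1,2]$. For every $\theta>0$,*
$$\mathbb P\Big(\exists n>n_0:\ \Big|\sum_{k=n_0+1}^nX_k\Big|>\theta n\Big)\le 8c\,\theta^{-\alpha}\sum_{k>n_0}k^{-\alpha}.$$
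*In particular, $\sum_{k\le n}X_k=o(n)$ almost surely.*

## 3 Failure and repair

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is an MDP with $\gamma=1$, two actions per state, and a single initial state $s$ with $V^*(s)>0$, for which the following holds. Run Algorithm 1 from any initial table with ε-greedy behavior. Then, with positive probability,*
$$\limsup_{n\to\infty}\max_aQ_n(s,a)\le10^{-6}\,V^*(s)
\quad\text{and}\quad
\liminf_{n\to\infty}\frac{\#\{k\le n:V^{\pi_k}(s)<0\}}{n}\ge1-10^{-6}.$$

**Comments.** For $\varepsilon=1$ the behavior is the fixed uniform policy. For every $\varepsilon$, each state-action pair in the example receives infinitely many returns, as the textbook requires. The probability that $Q_n\not\to Q^*$ can be made arbitrarily close to one: start each episode in one of many disjoint copies of the MDP, whose tables evolve independently.

**The repair.** Fix a stationary reference policy $\bar b$ that gives every action positive probability, and make two changes.

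- **Freezing.** Postpone step (c) until the pass has ended, so that step (d) uses $\pi_n$.
- **Prefix weighting.** In step (b), replace $W$ by $W\prod_{k\le t}\bar b(A_k\mid S_k)/b_k$.

Here $b_k$ is the conditional probability with which the behavior chose $A_k$. The update at time $t$ now has weight
$$\omega_t=\prod_{k\le t}\frac{\bar b(A_k\mid S_k)}{b_k}\prod_{t<k<T}\frac{\mathbb I\{A_k=\pi_n(S_k)\}}{b_k}.\tag{2}$$

**Theorem 2.** *Let the behavior depend arbitrarily on the past, including the current episode, and give every action probability at least $b_{\min}>0$. With both changes, $Q_n\to Q^*$ almost surely in every MDP of Section 2. Consequently, $\pi_n$ is optimal for all sufficiently large $n$.*

If the behavior is fixed, we can take $\bar b=b$, and freezing is the only change. Theorem 1 with $\varepsilon=1$ and uniform $\bar b$ shows that prefix weighting alone does not suffice. Freezing alone does not suffice either, as we prove in Appendix A.

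**Proposition 1.** *There is a one-state, two-action MDP and a behavior with $b_{\min}=1/4$ such that, with freezing alone and with positive probability, $\pi_n$ is suboptimal for asymptotically at least half of the episodes.*

## 4 Proof of Theorem 1

**The MDP.** Let $\kappa=4/\varepsilon\ge4$ and $\delta=10^{-5}\kappa^{-9}$. The states are $s$ and a corridor $o_1,\dots,o_L$. At $s$ the actions are *go* ($g$) and *wait* ($w$).

| Action | Probability | Next state | Reward |
|---|---|---|---|
| $g$ | $\delta^2$ | $s$ | $\delta^{-3}$ |
| $g$ | $1-\delta^2$ | terminal (a *stop*) | $0$ |
| $w$ | $1-\delta$ | $s$ | $0$ |
| $w$ | $\delta^2$ | terminal (a *crash*) | $-1/\delta$ |
| $w$ | $\delta-\delta^2$ | $o_1$ | $0$ |

In the corridor, *quit* terminates with reward $-2$. The action *forward* moves to the next state with reward $0$, except at $o_L$, where it terminates with reward $-1$ (a *traversal*).

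Every policy terminates. Always going has value at least $1/\delta$, and every policy with $\pi(s)=w$ has negative value. Put $H=(1-\varepsilon/2)^{-L}$. We will choose $L$ large depending on $\varepsilon$, and then a starting time $n_0$ large depending on $L$.

Informally, the reward of $g$ is recorded only if the pass survives the later visits to $s$. While $w$ is greedy, nearly all the weight that should survive comes from rare traversals. When the two estimates at $s$ are close, a traversal makes $w$ non-greedy and so ends its own pass, and the estimate of $g$ stays low. The lost weight also keeps $C(s,w)$ small. The estimate of $w$ therefore reacts quickly, rising when $g$ is greedy and falling when $w$ is, which keeps the two estimates close.

From now on we omit $s$ from the arguments of $Q,C,N$.

**Initial episodes.** We condition on a particular sequence of $n_0$ episodes, which has positive probability.

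1. The first $L$ episodes enter the corridor immediately and quit at $o_1,\dots,o_L$, respectively. The next one enters immediately and traverses it. Now $Q(w)<0$, and *forward* is strictly greedy throughout the corridor. It remains so forever.
2. The next episode takes $g$, returns to $s$, and stops. Its pass makes both updates, so $N(g)>0$. All returns following $g$ are nonnegative, so $Q(g)>0$ forever.
3. The remaining episodes visit $s$ once. Of these, $\lfloor\delta n_0/H\rfloor$ are traversals and the rest are stops.

A traversal reaches $s$ with weight $H$. Thus, for large $n_0$,
$$\frac\delta2\le \frac{C_{n_0}(w)}{n_0}\le2\delta,\qquad C_{n_0}(g)\ge\frac{n_0}2,\qquad |N_{n_0}(a)|\le n_0,\qquad Q_{n_0}(w)<0.\tag{3}$$

**Decomposition of an episode.** Let $n\ge n_0$. Episode $n+1$ consists of a sequence of *loops* at $s$, followed by an ending that is a stop, crash, traversal or quit. Given the past, the loops are independent of the ending. A traversal has probability at most $1/H$, and a quit changes nothing at $s$.

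If $b_g,b_w\ge2/\kappa$ are the current action probabilities at $s$, the expected number of uses of action $a$ is
$$d_a=\frac{b_a}{b_w\delta+b_g(1-\delta^2)}\in[1/\kappa,\kappa].$$

Let $G^\circ$ be the total return. Let $W^\circ$ be the final value of $W$ if the pass never exits in step (d), and $0$ otherwise. Define
$$\mu_n=\mathbb E_nW^\circ,\qquad y_n=\mathbb E_n[W^\circ G^\circ].$$
The part of an episode that follows a loop is distributed as a fresh episode. The pass processes that part first, exactly as it would process the fresh episode. The loop is then updated with the weight $W^\circ$ of that part. Summing over visits gives
$$\begin{aligned}
\mathbb E_n\Delta C(w)&=d_w\big((1-\delta)\mu_n+\delta\big),&\quad
\mathbb E_n\Delta N(w)&=d_w\big((1-\delta)y_n-2\delta+\delta^2\big),\\
\mathbb E_n\Delta C(g)&=d_g\big(\delta^2\mu_n+1-\delta^2\big),&
\mathbb E_n\Delta N(g)&=d_g\big(\delta^2y_n+\mu_n/\delta\big).
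\end{aligned}\tag{4}$$

**Regular times.** Set
$$z_n=n\big(Q_n(w)-Q_n(g)\big),\qquad I_n=\mathbb I\{z_n>H\},\qquad u_n=y_n+4,\qquad m_n=1+\frac1n\sum_{k=n_0}^{n-1}u_k.$$
Call $n\ge n_0$ *regular* if
$$\begin{gathered}
\frac{\delta}{2\kappa}\le\frac{C_n(w)}n\le36\kappa^3\delta,\qquad \frac{C_n(g)}n\ge\frac1{2\kappa},\qquad m_n\le12\kappa^2,\\
Q_n(g)\le72\kappa^4,\qquad -\frac{10\kappa^2}{\delta}\le Q_n(w)\le Q_n(g)+1 .
\end{gathered}\tag{5}$$
By (3), $n_0$ is regular. We will show that, with positive probability, all later times are regular too.

We first bound the effect of one episode. Let $K$ be its number of visits to $s$, and let $\Lambda$ be the product of $1/b_a$ over its loops. The pass makes at most $K$ updates at $s$. Each has $|G|\le K\delta^{-3}$ and $W\le\kappa\Lambda$, with an extra factor $H$ in the weight for a traversal.

By (1) and (5), there is a constant $c$, depending only on $\varepsilon$, such that $\Xi=cK^2\Lambda$ has the following property. At a regular time, each of the quantities below is at most $H\Xi$ in a traversal and at most $\Xi$ otherwise:

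- $\Delta C(a)$, $|\Delta N(a)|$ and $W^\circ|G^\circ|$;
- $|z_{n+1}-z_n|$;
- the distance between $z_n$ and $n(Q(w)-Q(g))$ at any moment of the pass.

Choose $\alpha\in(1,2]$ with $\kappa^{\alpha-1}(1-\delta+\delta^2)<1$. Summing over sequences of loops,
$$\mathbb E_n\Xi^\alpha\le c^\alpha\sum_{j\ge0}(j+1)^4\big(\kappa^{\alpha-1}(1-\delta+\delta^2)\big)^j<\infty.\tag{6}$$
Given the past, $\Xi$ is independent of the ending. It has one of at most two conditional laws, and neither depends on $L$.

**Surviving weight.** Let $f_n\in\{0,1\}$ indicate that $g$ would be greedy after one update of $Q_n(g)$ with $W=1$ and $G=0$.

**Lemma 2.** *Let $n\ge2H$ be regular. If $I_n=0$, every traversal has $W^\circ=0$ and gives $z_{n+1}<0$. Whatever the value of $I_n$,*
$$u_n\ge1,\qquad \mu_n\le2\delta u_n+I_n,\qquad f_n\le2\mu_n.$$

*Proof.* Suppose $I_n=0$. The first update at $s$ in a traversal has weight $H$ and return $-1$. If $Q_n(w)\le0$, it leaves $Q(w)<0<Q(g)$. Otherwise, since $C_n(w)\le n/2$, it lowers $Q(w)$ by
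$$\frac{H(1+Q_n(w))}{C_n(w)+H}>\frac Hn\ge Q_n(w)-Q_n(g).$$
In both cases $g$ is then strictly greedy and the pass exits.

Now split $\mu_n$ and $y_n$ according to the ending. In $\mathbb E_nW^\circ$ the action probabilities cancel against the weights. Hence the loop sequences together contribute a factor of at most $\sum_j(1-\delta+\delta^2)^j=1/(\delta-\delta^2)$. Since loop rewards are nonnegative,
$$\mu^{\rm crash}\le2\delta,\qquad y^{\rm crash}\ge-2,\qquad \mu^{\rm trav}\le I_n,\qquad y^{\rm trav}\ge-1.\tag{7}$$

If $f_n=0$, stops contribute nothing. Suppose $f_n=1$. A stop without loops contributes $1-\delta^2$ to $\mu^{\rm stop}$, which gives $f_n\le2\mu_n$. For a stop with loops, there are two cases.

- The last loop uses $w$. Its update has return $0<Q(g)$, so $w$ remains non-greedy and $W^\circ=0$.
- The last loop uses $g$. Then $G^\circ\ge\delta^{-3}$.

Therefore $\mu^{\rm stop}\le1-\delta^2+\delta^3y^{\rm stop}$. The episode consisting of one $g$-loop and a stop survives the pass, because its second update raises $Q(g)$. It contributes $(1-\delta^2)/\delta$ to $y^{\rm stop}$. For either value of $f_n$ we obtain $0\le\mu^{\rm stop}\le2\delta y^{\rm stop}$.

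By (7), $y^{\rm stop}\le y_n+3$. Thus $u_n\ge1$ and $\mu_n\le2\delta(y_n+3)+2\delta+I_n$. ∎

**Drift of the gap.** The next lemma will show that $I_n$ is rarely one.

**Lemma 3.** *For sufficiently large $L$, and then sufficiently large $n_0$, there is a Lipschitz function $h$, not depending on $n_0$, with $h(z)=0$ for $z\le0$ and $h(z)\ge(z-H)_+$, such that at every regular time*
$$\mathbb E_n\big[h(z_{n+1})-h(z_n)\big]\le\delta/2-I_n.$$

*Proof.* Let $D$ be the increment that $C(w)$ would receive if $w$ stayed greedy throughout the pass. Then
$$\mathbb E_n[D;\text{crash}]=d_w\sum_{j\ge0}(1-\delta)^j\delta^2=d_w\delta\ge\delta/\kappa .$$
So there is $R$, depending only on $\varepsilon$, such that
$$\mathbb E_n[\Xi;\,\Xi>R]\le1,\qquad \mathbb E_n[D;\text{crash},\,\Xi\le R]\ge\frac{\delta}{2\kappa}.\tag{8}$$
Write
$$\xi=z_{n+1}-z_n=z_n/n+(n+1)\big(\Delta Q(w)-\Delta Q(g)\big),$$
where $z_n/n\le1$ by (5).

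*Episodes other than traversals.* Suppose $z_n>R\ge\Xi$. Then $Q_n(w)>0$, and $w$ stays greedy throughout the pass.

- A quit gives $\xi\le1$.
- A stop only lowers $Q(g)$, by at most $Q_n(g)/C_n(g)$. So $\xi\le1+288\kappa^5$.
- In a crash, all updates of $w$ have return $-1/\delta$. An update of $g$, if there is one, has return $\delta^{-3}-\delta^{-1}>Q_n(g)$. For $n_0\ge R/(\kappa^3\delta)$, (1) and (5) give $\xi\le1-D/(37\kappa^3\delta^2)$.

Combining these with (8), whenever $z_n>R$,
$$\mathbb E_n[\xi;\text{no traversal}]\le2+288\kappa^5-\frac1{74\kappa^4\delta}\le-3.\tag{9}$$

Let $B$ be $e^R$ times the largest possible value of $\mathbb E_n\Xi$. Define $h(z)=H\varphi(z/H)$, where $\varphi(0)=0$ and
$$\varphi'(x)=\min\{1,(2x-1)_+\}\,(1+Be^{-x}).$$
The function $\varphi'$ is bounded and Lipschitz, does not depend on $L$, and is at least $1$ on $[1,\infty)$. Take $H\ge2R$ and put $x=z_n/H$. For a constant $c'$ independent of $L$,
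$$h(z_n+\xi)-h(z_n)\le\varphi'(x)\xi+c'|\xi|\min\{1,|\xi|/H\}\le\varphi'(x)\xi+c'H^{1-\alpha}|\xi|^\alpha .$$
If $\varphi'(x)>0$, then $z_n>R$. By (6) and (9), episodes other than traversals therefore contribute at most $-3\varphi'(x)+\delta/2$ to the drift, once $L$ is large.

*Traversals.* If $x\le1$, Lemma 2 gives $h(z_{n+1})=0$, so the contribution is nonpositive. This proves the claim when $I_n=0$.

Let $x>1$. Then $h(z_n+\xi)-h(z_n)\le\xi_++HBe^{-x}$. If $\Xi<x$, the action $w$ stays greedy. As in a crash, $Q(w)$ falls and $Q(g)$ does not, so $\xi\le1$. Otherwise $\xi\le H\Xi$.

By the choice of $R$ and $B$, we have $\mathbb E_n[\Xi;\Xi\ge x]\le1+Be^{-x}$. A traversal has probability at most $1/H$, so its contribution is at most
$$\frac1H+\mathbb E_n[\Xi;\,\Xi\ge x]+Be^{-x}\le2+2Be^{-x}=2\varphi'(x).$$
The total drift is at most $\delta/2-\varphi'(x)\le\delta/2-1$. ∎

**Concentration.** Let $\tau$ be the first time after $n_0$ that is not regular. Consider the five processes $C_n(w)$, $C_n(g)$, $N_n(w)$, $N_n(g)$ and $h(z_n)$, stopped at $\tau$. By (6), their increments have $\alpha$-th moments bounded independently of $n$ and $n_0$.

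Let $\theta=\delta/(2\kappa)$. By Lemma 1, if $n_0$ is large, then with probability at least $1/2$ the sums of centered increments of all five processes from $n_0$ to $n$ lie in $[-\theta n,\theta n]$ for every $n$. We work on this event.

Fix $n$ with $n_0<n\le\tau$ and write $m=m_n$. Sums below run over $n_0\le k<n$. Since $h(z_{n_0})=0$, Lemma 3 gives
$$(z_n-H)_++\sum_kI_k\le\delta n .$$
Hence $z_n\le n$, which means $Q_n(w)\le Q_n(g)+1$. Lemma 2 then gives
$$\sum_k\mu_k\le2\delta(m-1)n+\delta n=(2m-1)\delta n.\tag{10}$$

Now sum (4), using (3), (10) and the inequality $(1-\delta)y_k-2\delta+\delta^2\ge u_k/2-4$. We obtain
$$\begin{gathered}
\frac{\delta}{2\kappa}\le\frac{C_n(w)}n\le3\kappa\delta m,\qquad \frac{C_n(g)}n\ge\frac1{2\kappa},\\
\frac{N_n(g)}n\le3\kappa m,\qquad \frac{N_n(w)}n\ge\frac{m-1}{2\kappa}-5\kappa .
\end{gathered}\tag{11}$$
In particular, $Q_n(g)\le6\kappa^2m$, and so
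$$\frac{N_n(w)}n\le(Q_n(g)+1)\frac{C_n(w)}n\le21\kappa^3\delta m^2 .$$
Comparing the two bounds on $N_n(w)$ gives
$$m\le1+10\kappa^2+42\kappa^4\delta m^2.\tag{12}$$

Time $n-1$ is regular, and $u_{n-1}\le4+2\mathbb E_{n-1}\Xi$. Thus $m\le12\kappa^2+u_{n-1}/n\le13\kappa^2$ for large $n_0$. The last term of (12) is then less than one, so $m\le12\kappa^2$. Substituting this into (11) gives all the remaining inequalities in (5). Every finite $n\le\tau$ is therefore regular, and $\tau=\infty$.

**Values and policies.** On this event, for all $n\ge n_0$,
$$\max_aQ_n(s,a)\le73\kappa^4\le10^{-6}/\delta\le10^{-6}V^*(s).$$
If $f_k=0$ and episode $k+1$ ends in a stop, then $\pi_{k+1}(s)=w$. By Lemma 2 and (10), $\sum_kf_k\le48\kappa^2\delta n$. An ending other than a stop has conditional probability $d_w\delta\le\kappa\delta$. By Lemma 1, almost surely on our event, the upper density of $\{k:\pi_k(s)=g\}$ is at most $49\kappa^2\delta<10^{-6}$. This proves Theorem 1. ∎

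## 5 Proof of Theorem 2

Let $d(s,a)>0$ be the expected number of visits to $(s,a)$ in an episode of $\bar b$. Products, ratios and inequalities of tables are entrywise. The next lemma is proved in Appendix A.

**Lemma 4.** *With the weights (2), $\mathbb E_n\Delta C=d$ and $\mathbb E_n\Delta N=d\,Q^{\pi_n}$. Moreover, $\mathbb E_n(\Delta C+|\Delta N|)^\alpha\le c$ for some $\alpha\in(1,2]$ and $c<\infty$ that depend only on the MDP and $b_{\min}$.*

**Normalization.** By Lemmas 1 and 4, almost surely $\beta_n:=nd/C_n\to1$, the sum of $\Delta C+|\Delta N|$ over the first $n$ episodes is $O(n)$, and
$$Q_n=\frac1n\sum_{k<n}Q^{\pi_k}+o(1).\tag{13}$$
In particular, $Q_n$ is bounded and $\limsup_n Q_n\le Q^*$.

Define $e_n$ by $(n+1)Q_{n+1}=nQ_n+Q^{\pi_n}+e_n$. Put $\zeta_n=(\Delta N-Q_n\Delta C)/d$, so that $\mathbb E_n\zeta_n=Q^{\pi_n}-Q_n$. By (1), for all large $n$,
$$e_n=\underbrace{\zeta_n-\mathbb E_n\zeta_n}_{\text{noise}}+\underbrace{(\beta_{n+1}-1)\,\zeta_n}_{\text{normalization}} .$$
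We claim that almost surely
$$\sum_{k<n}(P_{\pi_k}-I)e_k=o(n).\tag{14}$$
For the normalization term, this follows from $\beta_n\to1$ and $\sum_{k<n}|\zeta_k|=O(n)$. For the noise term, apply Lemma 1 to the martingale differences
$$\mathbb I\{\|Q_k\|_\infty\le j\}\,(P_{\pi_k}-I)(\zeta_k-\mathbb E_k\zeta_k)$$
for each integer $j$. Almost surely, some $j$ bounds the whole sequence $(Q_k)$, which proves (14).

**Bellman residual.** The remaining two steps follow Tsitsiklis (2002). Let $\rho_n=r+P_{\pi_n}Q_n-Q_n$. Since $\pi_{n+1}$ is greedy for $Q_{n+1}$, and $r+(P_{\pi_n}-I)Q^{\pi_n}=0$,
$$(n+1)\rho_{n+1}\ge(n+1)\big(r+(P_{\pi_n}-I)Q_{n+1}\big)=n\rho_n+(P_{\pi_n}-I)e_n .$$
Summing and using (14) gives $\liminf_n\rho_n\ge0$.

**Policy improvement.** There are finitely many deterministic policies, so
$$Q^{\pi_n}=Q_n+\sum_{j\ge0}P_{\pi_n}^j\rho_n\ \ge\ Q_n+\rho_n-o(1)\ \ge\ r+P_{\pi^*}Q_n-o(1).$$
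Let $\underline Q=\liminf_nQ_n$. By (13), $\underline Q\ge r+P_{\pi^*}\underline Q$. As $(I-P_{\pi^*})^{-1}$ is nonnegative, $\underline Q\ge Q^*$. Hence $Q_n\to Q^*$. Once the error is less than half of the smallest positive action gap, every greedy policy is optimal. ∎

## 6 Related work

The closest positive result is that of Tsitsiklis (2002). He proved convergence of Monte Carlo optimistic policy iteration with on-policy rollouts and uniform update rates. Chen (2018) and Liu (2021) treat stochastic shortest path problems, and Oliviers and Vinnicombe (2026a) relax the uniformity requirement. Wang et al. (2022) assume a feed-forward structure, and Winnicki and Srikant (2023) use lookahead. In Theorem 2, all data come from a changing behavior policy, the step sizes depend on the current episode, and the noise may have infinite variance (Sutton and Barto, 2018, Example 5.5). Munos et al. (2016) obtain convergent off-policy control by a different route, with truncated ratios and bootstrapping.

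Counterexamples for on-policy rollouts are given by Bertsekas and Tsitsiklis (1996, Example 5.12), Oliviers and Vinnicombe (2026b), and Chen (2026). They exploit unequal update rates, and so does our Proposition 1. Theorem 1 needs a further mechanism. For $\varepsilon=1$, Theorem 2 shows that the same episodes lead to $Q^*$ once the target is frozen during each pass. The failure is therefore due to the dependence of a weight on the return it multiplies.

Both ingredients of the repair have precedents. The first edition of the textbook (Sutton and Barto, 1998) changes the policy only between episodes, with a first-visit rule that we do not analyze. Precup et al. (2001) use products of past ratios to correct visit frequencies in policy evaluation. Controlling the random normalizer as a multiplicative factor, as we do with $\beta_n$, appears for fixed policies in Kuzborskij et al. (2021).

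## 7 Conclusions and future work

Off-policy Monte Carlo control, as printed, can fail under the most common behavior policies. With a frozen target and prefix weights it converges under every behavior whose action probabilities are bounded below. Two questions remain.

**Freezing with ε-greedy behavior.** The behavior in Proposition 1 favors the non-greedy action. We do not know whether freezing alone suffices for ε-greedy behavior with $\varepsilon<1$.

**Quantitative bounds.** Theorem 2 is asymptotic, and prefix weights can make the tails heavier. The example in Theorem 1 has extreme parameters, and we have not estimated its failure probability. Finite-time versions of both results would show when the repair matters in practice.

## A Additional proofs

**Proof of Lemma 1.** Let $Z_n=\sum_{k=n_0+1}^nX_k/k$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_kY_k|^\alpha\le2\sum_k\mathbb E|Y_k|^\alpha$ for martingale differences $Y_k$ and $\alpha\in[1,2]$. Hence $\mathbb E|Z_n|^\alpha\le2c\sum_{k>n_0}k^{-\alpha}$.

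Summation by parts gives $|\sum_{k=n_0+1}^nX_k|\le2n\sup_j|Z_j|$. Doob's maximal inequality at level $\theta/2$ now gives the bound. Letting $n_0\to\infty$ for each rational $\theta>0$ gives the last statement. ∎

**Proof of Lemma 4.** Let $\mathbb E^{(t)}$ refer to an episode that follows $\bar b$ up to and including time $t$, and follows $\pi_n$ afterwards. On $\{T>t\}$, the weight $\omega_t$ is the likelihood ratio of this law with respect to the behavior. Let $G_t$ be the return from time $t$. By the Markov property,
$$\mathbb E_n\Delta N(s,a)=\sum_t\mathbb E^{(t)}\big[G_t;\ T>t,\ (S_t,A_t)=(s,a)\big]=d(s,a)\,Q^{\pi_n}(s,a).$$
Replacing $G_t$ by $1$ gives $\mathbb E_n\Delta C=d$.

Since rewards are bounded, $\Delta C+|\Delta N|\le c_1T\sum_{t<T}\omega_t$ for a constant $c_1$. Also $\omega_t\le b_{\min}^{-T}$. For $\alpha\in(1,2]$, Jensen's inequality and the same change of measure give
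$$\mathbb E_n(\Delta C+|\Delta N|)^\alpha\le c_1^\alpha\sum_t\mathbb E^{(t)}\big[T^3b_{\min}^{-(\alpha-1)T};\,T>t\big]\le c_1^\alpha c_0\sum_{j\ge1}j^4\big(\lambda b_{\min}^{1-\alpha}\big)^j .$$
The last sum is finite when $\alpha$ is close enough to $1$. ∎

**Proof of Proposition 1.** Take $\gamma=1$ and one state with actions $0$ and $1$. Action $a$ gives reward $a$, and either action terminates with probability $1/4$. The action values are $(0,1)$ under policy $0$ and $(3,4)$ under the optimal policy $1$. The behavior takes the action $\pi_n$ with probability $1/4$.

Freezing alone uses the weights (2) with $\bar b$ equal to the current behavior, so Lemma 4 applies to each episode. The expected increment of the vector $U=(C(0),N(0),C(1),N(1))$ is
$$v_0=(1,0,3,3)\ \text{ if }\pi_n=0,\qquad v_1=(3,9,1,4)\ \text{ if }\pi_n=1 .$$

With positive probability, the run begins with $n_0$ one-step episodes of action $0$ and $3n_0$ one-step episodes of action $1$. Then $U=n_0v_0$. Relabel this moment as time $n_0$, and let $p_n=\frac1n\#\{n_0\le k<n:\pi_k=1\}$. For any $\theta>0$ and large $n_0$, Lemma 1 shows that with positive probability
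$$\big\|U_n/n-(1-p_n)v_0-p_nv_1\big\|_\infty\le\theta\quad\text{for all }n\ge n_0 .$$

The vector $(v_0+v_1)/2$ gives $Q(0)=9/4>7/4=Q(1)$. So, for small $\theta$, we have $\pi_n=0$ on this event whenever $|p_n-1/2|\le\theta$. The sequence $p_n$ starts at $0$, increases only when $\pi_n=1$, and increases by at most $1/n$ in one step. If $n_0\ge1/\theta$, it never exceeds $1/2$. ∎
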